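\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A coefficient-free Gronwall lemma for linear equations driven by
fractional Brownian motion with $H\geq 3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the solution $x$ of a linear equation with constant coefficients, driven by a
fractional Brownian motion, is compared with the second moment matrix $Z$ of the It\^o equation
with the same coefficients. For drivers with a square integrable derivative, a matrix Gronwall
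lemma bounds $xx^\top$ by a multiple of $Z$, and the factor does not involve the coefficients.
This factor is infinite for fractional paths. We show that, for a Hurst index $H\geq 3/4$,
almost every path nevertheless satisfies $x(t)x(t)^\top\leq\Gamma e^{\mu t}Z(t)$, simultaneously
for all times and all coefficient matrices of a given size. The constants depend on that size
but not on the matrices. For $1/4<H<3/4$, such a bound already fails in dimension two.
Secondly, for $H>1/2$, we compute the best constant in the corresponding mean square inequality,
taken over all dimensions. It is finite exactly if $H>3/4$ and the time horizon does not exceed
a critical value. Finally, for $H\geq3/4$, we obtain an almost sure stability criterion and
pathwise error bounds for dimension reduction whose constants do not depend on the stiffness of
the system.
\end{abstract}

\section*{Introduction}

Rough paths theory \cite{Lyo98,FV10} solves a differential equation for one realization of the
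noise at a time. Its estimates involve the norms of the coefficients, usually in an exponent.
This is a serious drawback for spatially discretized partial differential equations, whose
coefficient matrices are very large in norm. Linear It\^o equations behave better in this
respect, because their second moments solve a closed Lyapunov equation. Model order reduction
for stochastic systems is built on this fact \cite{BR15,BH18}, as is the reduction of signature
models in \cite{BR24}. For fractional noise, Jamshidi and Redmann \cite{JR23} introduced
Gramians and pointed out that no link to Lyapunov equations was available for them.
\smallskip

Redmann and Riedel \cite{RR23} connect the two settings. Let $x$ solve a linear equation driven
by a path $W$, let $x_B$ solve the It\^o equation with the same coefficients, and set
$Z(t)=\E[x_B(t)x_B(t)^\top]$. Extending a result of Redmann on bilinear control systems
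\cite{Red21}, they prove the Gronwall type inequality
\begin{equation}\label{gronwall}
 x(t)x(t)^\top\leq\exp\Big\{\int_0^t\|\dot W(s)\|_2^2\,ds\Big\}\,Z(t)
\end{equation}
for $\dot W\in L^2$. The factor is the same for all coefficients. It diverges when $W$
approaches a path of infinite energy, and what \cite{RR23} retains in the limit is that $x(t)$
lies in the image of the Gramian $P_T=\int_0^TZ(s)\,ds$. We ask whether the inequality itself
survives. \emph{Given a path of infinite energy and a dimension $n$, is there a finite $\Gamma$
such that $x(t)x(t)^\top\leq\Gamma Z(t)$ on $[0,T]$ for all $n\times n$ coefficient matrices?}
We are not aware of an earlier bound of this kind beyond the case $\dot W\in L^2$.
\smallskip

Our main result, Theorem \ref{thm_main}, answers the question for fractional Brownian motion
with Hurst index $H\in(1/4,1)$. For $n\geq2$, the answer is almost surely positive if
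$H\geq3/4$ and almost surely negative if $H<3/4$. In the positive case, the system enters the
constant only through the degree of the minimal polynomial of its drift matrix. Behind this is
the deterministic Theorem \ref{thm_det}. It applies in particular to every path with
\begin{equation}\label{modulated}
 [W]_\alpha:=\max_{1\leq i\leq d}\ \sup_{\omega\in\R}\ \sup_{0\leq s<t\leq T}
 \frac{1}{(t-s)^{\alpha}}\Big|\int_s^te^{\mathrm i\omega u}\,dW^i(u)\Big|<\infty
\end{equation}
for some $\alpha\in(3/4,1]$. The number $3/4$ cannot be lowered, and ordinary H\"older
continuity of any order below one is not sufficient. In Theorem \ref{thm_ms}, we take
expectations and find, for $H>1/2$, the best constant that is valid in all dimensions. It is
finite only for $H>3/4$, and then only up to a critical time horizon. The strict inequality is
the condition in Cheridito's theorem \cite{Che01} that, for $H>1/2$, the sum of a Brownian motion
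and an independent fractional one is equivalent to Brownian motion. In contrast, the pathwise
bound in a fixed dimension includes the critical index. Consequences for stability and for
dimension reduction are given in Corollaries \ref{cor_stab} and \ref{cor_mor}.
\smallskip

To prove the positive results, we expand $x$ and $x_B$ in Volterra series. Both have the same
kernels, which are exponential polynomials on simplices. Inequalities for exponential
polynomials that depend on the number of terms but not on the frequencies go back to Tur\'an,
see \cite{Naz94,BE00}. Lemma \ref{lem_simplex} is a statement of this type on a $k$-dimensional
simplex, with a constant that is only geometric in $k$. It reduces the problem to iterated
integrals of pure exponentials. We estimate those by adapting the argument of Lyons' extension
theorem \cite{Lyo98}, in the convolutional form of \cite{GT10,DT11}, to a weight that mimics the
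It\^o isometry.

\subsection*{Notation and basic definitions}

For symmetric matrices, $M_1\leq M_2$ means that $M_2-M_1$ is positive semidefinite. The
Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|_X$ is the norm of $L^2(X)$. We set
$\C_+=\{\lambda\in\C:\re\lambda\geq0\}$ and always write $\nu_j=\re\lambda_j$. The letter $c$
denotes constants that may change from line to line. The simplex
\[
 \Delta_k(t)=\{s\in[0,\infty)^{k+1}:s_0+\dots+s_k=t\}
\]
carries the Lebesgue measure in any $k$ of its coordinates. The choice does not matter, and
$\Delta_0(t)$ has mass one. We identify $s\in\Delta_k(t)$ with the times
$0=t_0\leq t_1\leq\dots\leq t_{k+1}=t$ through $s_j=t_{j+1}-t_j$.

An \emph{exponential space of order at most $m$} is the complex span $E$ of the functions
$s^pe^{-\lambda s}$, $0\leq p<m_\lambda$, where $\lambda$ runs through a finite subset of $\C$
and $\sum_\lambda m_\lambda\leq m$. The numbers $\re\lambda$ are its \emph{rates}. Elements of a
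tensor product of such spaces are regarded as functions of several variables.

A fractional Brownian motion has $d$ independent components. For $H>1/4$, it is equipped with
its canonical geometric rough path lift \cite[Chapter 15]{FV10}. If a driver is H\"older
continuous of an order above $1/2$, all integrals are Young integrals.

\section{Setting}\label{sec_setting}

Let $\mathbf W$ be a geometric rough path over a path $W$ with values in $\R^d$. We consider
\begin{equation}\label{rde}
 dx(t)=[Ax(t)+x(t)g(x(t))]\,dt+\sum_{i=1}^dN_ix(t)\,d\mathbf W^i(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
where $A,N_i\in\R^{n\times n}$ and $g\colon\R^n\to(-\infty,0]$ is locally Lipschitz. This is the
equation of \cite{RR23}, with the covariance factor used there absorbed into the $N_i$. We call
$(A,N_1,\dots,N_d,x_0,g)$ a \emph{system}, and we call it linear if $g=0$. Its \emph{degree} is
the degree of the minimal polynomial of $A$, which is at most $n$. With a standard Brownian
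motion $B$, the associated It\^o equation is
\begin{equation}\label{ito}
 dx_B(t)=Ax_B(t)\,dt+\sum_{i=1}^dN_ix_B(t)\,dB^i(t),\qquad x_B(0)=x_0.
\end{equation}
By It\^o's formula,
\[
 Z(t)=\E[x_B(t)x_B(t)^\top]=e^{t\mathcal L}(x_0x_0^\top),\qquad
 \mathcal L(X)=AX+XA^\top+\sum_{i=1}^dN_iXN_i^\top.
\]
Here, $\mathcal L$ acts on symmetric matrices, and the formula shows that $e^{t\mathcal L}$
preserves their order. The system is \emph{mean square stable} if $\E\|x_B(t)\|_2^2\to0$ for
every initial value. In this case, $P=\int_0^\infty Z(t)\,dt$ exists. Moreover, the eigenvalues
of $A$ then have negative real parts, because $\E x_B(t)=e^{At}x_0$.

If $\xi$ solves \eqref{rde} with $g=0$, then $x=\varphi\xi$, where the scalar function $\varphi$
solves $\dot\varphi=\varphi\,g(\varphi\xi)$, $\varphi(0)=1$. Since $0<\varphi\leq1$, we have
$xx^\top\leq\xi\xi^\top$. It is therefore enough to prove upper bounds for linear systems.

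Let the system be linear and of degree at most $m$, and let $W$ be H\"older continuous of an
order above $1/2$. For $z\in\R^n$ and a word $\ii=(i_1,\dots,i_k)\in\{1,\dots,d\}^k$, we set
\[
 h_\ii(s)=z^\top e^{As_k}N_{i_k}e^{As_{k-1}}\cdots N_{i_1}e^{As_0}x_0.
\]
The entries of $e^{As}$ belong to an exponential space $E$ of order at most $m$, so that
$h_\ii\in E^{\otimes(k+1)}$. Picard iteration for $e^{-At}x(t)$ and $e^{-At}x_B(t)$, together
with the It\^o isometry, gives
\begin{equation}\label{volterra}
 z^\top x(t)=\sum_{k\geq0}\sum_{\ii}\int_{\Delta_k(t)}h_\ii\,dW^{i_1}(t_1)\cdots dW^{i_k}(t_k),
 \qquad
 z^\top Z(t)z=\sum_{k\geq0}\sum_{\ii}\|h_\ii\|_{\Delta_k(t)}^2.
\end{equation}
The first series converges by the factorial decay of iterated Young integrals \cite{Lyo98},
applied to the matrix valued path $\sum_i\int_0^\cdot e^{-Au}N_ie^{Au}\,dW^i(u)$.

\section{A Gronwall lemma for drivers of infinite energy}\label{sec_det}

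Throughout this section, $W$ is H\"older continuous on $[0,T]$ of some order $\alpha_0>1/2$. We
begin with kernels that are pure exponentials. For
$\lambda=(\lambda_0,\dots,\lambda_k)\in\C_+^{k+1}$, let
\begin{equation}\label{def_U}
 U^{\ii,\lambda}_{s,t}=\int_{s<t_1<\dots<t_k<t}
 \exp\Big\{-\sum_{j=0}^k\lambda_j(t_{j+1}-t_j)\Big\}\,dW^{i_1}(t_1)\cdots dW^{i_k}(t_k),
\end{equation}
where $t_0=s$ and $t_{k+1}=t$. These integrals are measured against the weight
\[
 w_\lambda(\tau)=\tau^{-1/2}\prod_{j=0}^k\ell_{\nu_j}(\tau)^{1/2},\qquad
 \ell_\nu(\tau)=\int_0^\tau e^{-\nu u}\,du.
\]
The function $\ell_\nu$ is increasing and concave, and
$\tau e^{-\nu\tau}\leq\ell_\nu(\tau)\leq\min\{\tau,1/\nu\}$. Given $\beta\in(0,1/2]$, we define
$c_k\in[0,\infty]$ as the smallest constant such that
\begin{equation}\label{def_ck}
 |U^{\ii,\lambda}_{s,t}|\leq c_k\,(t-s)^{k\beta}\,w_\lambda(t-s)
\end{equation}
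for all words of length $k$, all $\lambda\in\C_+^{k+1}$ and all $0\leq s<t\leq T$. Notice that
$c_0=1$. The first lemma identifies $c_1$ with the quantity in \eqref{modulated}.

\begin{lemma}\label{lem_c1}
We have $c_1=[W]_{\alpha}$ with $\alpha=\beta+1/2$.
\end{lemma}

\begin{proof}
Purely imaginary $\lambda$ show that $c_1\geq[W]_\alpha$. For the converse, let $\tau=t-s$ and
suppose that $\delta=\nu_0-\nu_1\geq0$. The other case follows by reversing time. For a suitable
$\omega\in\R$ and $G(v)=\int_s^{s+v}e^{\mathrm i\omega u}\,dW^{i_1}(u)$, we have
\[
 |U^{\ii,\lambda}_{s,t}|=e^{-\nu_1\tau}\Big|\int_0^\tau e^{-\delta v}\,dG(v)\Big|
 =e^{-\nu_1\tau}\,|\E\,G(\zeta\wedge\tau)|,
\]
where $\zeta$ is exponentially distributed with rate $\delta$, and $\zeta=\infty$ if $\delta=0$.
As $\E[\zeta\wedge\tau]=\ell_\delta(\tau)$, Jensen's inequality bounds the right-hand side by
\[
 [W]_\alpha\,e^{-\nu_1\tau}\ell_\delta(\tau)^\alpha
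 \leq[W]_\alpha\,\tau^\beta e^{-\nu_1\tau}\ell_\delta(\tau)^{1/2}.
\]
It remains to use $e^{-\nu_1\tau}\ell_\delta(\tau)\leq\ell_{\nu_0}(\tau)$ and
$e^{-\nu_1\tau}\leq\ell_{\nu_1}(\tau)/\tau$.
\end{proof}

Next, we show that \eqref{def_ck} propagates from short words to long ones.

\begin{lemma}\label{lem_ext}
Let $k\geq2$ and $k\beta>1/2$, and suppose that $c_1,\dots,c_{k-1}$ are finite. Then,
\begin{equation}\label{recursion}
 c_k\leq\frac{1}{2^{k\beta-1/2}-1}\sum_{j=1}^{k-1}c_jc_{k-j}.
\end{equation}
If $\beta>1/6$ and $\kappa:=\max\{c_1,\sqrt{c_2}\}<\infty$, then
$c_k\leq(L\kappa)^k(k!)^{-1/6}$ for all $k\geq1$, where $L$ only depends on $\beta$.
\end{lemma}

\begin{proof}
We fix $\ii$ and $\lambda$ and write $U=U^{\ii,\lambda}$, $\ell_j=\ell_{\nu_j}$ and
$b_k=\sum_{j=1}^{k-1}c_jc_{k-j}$. Let $[u,v]$ be an interval with length $\delta$ and midpoint
$p$. Splitting \eqref{def_U} according to the number $j$ of times below $p$ yields
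\[
 U_{u,v}=e^{-\lambda_0(p-u)}U_{p,v}+U_{u,p}e^{-\lambda_k(v-p)}+V_{u,v},
\]
where
\[
 V_{u,v}=\sum_{j=1}^{k-1}U_{u,p}^{(i_1,\dots,i_j),(\lambda_0,\dots,\lambda_j)}\,
 U_{p,v}^{(i_{j+1},\dots,i_k),(\lambda_j,\dots,\lambda_k)}.
\]
When \eqref{def_ck} is applied to the $j$th product, the factor $\ell_j(\delta/2)^{1/2}$ occurs
twice. We bound one copy by $(\delta/2)^{1/2}$ and obtain
\begin{equation}\label{defect}
 |V_{u,v}|\leq b_k\,(\delta/2)^{k\beta-1/2}\prod_{l=0}^k\ell_l(\delta)^{1/2}.
\end{equation}
Now, let $\tau=t-s$, let $\mathcal D_q$ be the partition of $[s,t]$ into intervals of length
$\delta=2^{-q}\tau$, and set
\[
 \Sigma_q=\sum_{[u,v]\in\mathcal D_q}e^{-\lambda_0(u-s)}\,U_{u,v}\,e^{-\lambda_k(t-v)}.
\]
Then, $\Sigma_0=U_{s,t}$. For the fixed $\lambda$, Young's estimate gives
$U_{u,v}=O(\delta^{k\alpha_0})$, so that $\Sigma_q\to0$. The difference $\Sigma_q-\Sigma_{q+1}$
is the sum defining $\Sigma_q$ with $V$ in place of $U$. Since
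$\sum_{r=0}^{2^q-1}e^{-\nu r\delta}=\ell_\nu(\tau)/\ell_\nu(\delta)$, we have
\[
 \sum_{[u,v]\in\mathcal D_q}e^{-\nu_0(u-s)-\nu_k(t-v)}
 \leq\min\Big\{\frac{\ell_0(\tau)}{\ell_0(\delta)},\frac{\ell_k(\tau)}{\ell_k(\delta)}\Big\}
 \leq\Big(\frac{\ell_0(\tau)\ell_k(\tau)}{\ell_0(\delta)\ell_k(\delta)}\Big)^{1/2}.
\]
Combining this with \eqref{defect} and with $\ell_l(\delta)\leq\ell_l(\tau)$ for $0<l<k$, we find
\[
 |\Sigma_q-\Sigma_{q+1}|\leq b_k\,2^{-(q+1)(k\beta-1/2)}\,\tau^{k\beta}w_\lambda(\tau).
\]
Summation over $q\geq0$ proves \eqref{recursion}.

If $\beta>1/6$, then \eqref{recursion} applies successively to all $k\geq3$. Hence,
$c_k\leq L_k\kappa^k$ with $L_k$ depending only on $k$ and $\beta$. We choose $k_1\geq3$ such
that $k2^{k/6}\leq2^{k\beta-1/2}-1$ for $k\geq k_1$, and then $L$ such that the claim holds for
$k<k_1$. For $k\geq k_1$, it follows by induction from \eqref{recursion} and
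$(j!\,(k-j)!)^{-1/6}\leq2^{k/6}(k!)^{-1/6}$.
\end{proof}

It remains to write a general kernel as a superposition of pure exponentials. Expanding it along
the eigenvalues of $A$ is of no use, because the terms may cancel to any order. On a product of
half-lines, a suitable representation is given in Appendix \ref{appendix}. The following lemma
provides one on the simplex, with no assumption on the rates.

\begin{lemma}\label{lem_simplex}
For every $m$, there is a constant $C_m$ with the following property. Let $E$ be an exponential
space of order at most $m$, let $k\geq1$, $t>0$ and $h\in E^{\otimes(k+1)}$. Then, there is a
compactly supported complex measure $\sigma$ on $\C_+^{k+1}$ such that
\[
 h(s)=\int e^{-\sum_j\lambda_js_j}\,d\sigma(\lambda)\quad\text{for }s\in\Delta_k(t),\qquad
 \int w_\lambda(t)\,d|\sigma|(\lambda)\leq C_m^k\,\|h\|_{\Delta_k(t)}.
\]
\end{lemma}

\begin{proof}
Both sides of the inequality scale like $t^{k/2}$ under a dilation of time. We may therefore
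assume that $t=2k$, and we write $\Delta=\Delta_k(2k)$. Let $M=m^2$ and $a=6M\log(6M^2)$. By
\eqref{tail} with $r=1/2$, every $u$ in an exponential space of order at most $M$ with rates at
least $a$ satisfies
\begin{equation}\label{local}
 \|u\|_{(0,\infty)}\leq2\|u\|_{(0,1/2)}.
\end{equation}

\emph{Step 1: A gap in the rates.} For $b\geq0$, we set $D(b)=2e^{a+b}$ and
$G(b)=6M\log(72M^2D(b)^3)$, so that $G(b)\geq a+2b$. Let $b_0=0$ and $b_{i+1}=G(b_i)$. The
exponents $\lambda,\lambda'$ of $E$ give at most $M$ numbers $|\re(\lambda-\lambda')|$. Hence,
one of the intervals $(b_i,b_{i+1}]$, $0\leq i\leq M$, contains none of them. We fix such a
$b=b_i$ and write $D=D(b)$ and $G=G(b)$. These numbers are bounded in terms of $m$, and
\begin{equation}\label{choiceG}
 3M^2e^{-G/(6M)}=(24D^3)^{-1}.
\end{equation}
Let $F$ be spanned by the functions $s^pe^{-(\lambda-\lambda')s}$ with
$p<m_\lambda+m_{\lambda'}-1$. Its order is at most $M$. We denote by $F_0$ and $F_+$ the parts of
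$F$ with rates in $[-b,b]$ and in $(G,\infty)$, respectively.

We claim that the projections of $F_0\oplus F_+$ onto its two summands have norm at most $3D$ in
$L^2(0,1)$. Let $u=u_0+u_+$. We apply \eqref{local} to $e^{-(a+b)s}u_0(1-s)$, and
\eqref{tail}, \eqref{choiceG} and \eqref{local} to $u_+$. This gives
\[
 \|u_0\|_{(0,1)}\leq D\|u_0\|_{(1/2,1)},\qquad
 \|u_+\|_{(1/2,1)}\leq(2D)^{-1}\|u_+\|_{(0,1)}.
\]
Consequently, $\|u_0\|_{(0,1)}\leq D\|u\|_{(0,1)}+\frac12(\|u\|_{(0,1)}+\|u_0\|_{(0,1)})$. The two
projections thus have norm at most $2D+2\leq3D$.

\emph{Step 2: Splitting the kernel.} We expand $h$ into monomials
$\prod_{l=0}^ks_l^{p_l}e^{-\lambda_ls_l}$. To each of them, we assign the nonempty set
$S=\{l:\nu_l\leq b+\min_i\nu_i\}$. Collecting the terms with the same set gives $h=\sum_Sh_S$.
Let $j\in S$, and use $(s_l)_{l\neq j}$ as coordinates on $\Delta$. Substituting
$s_j=2k-\sum_{l\neq j}s_l$ turns the exponent of $s_l$ into $\lambda_l-\lambda_j$. Its real part
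lies in $[-b,b]$ if $l\in S$. If $l\notin S$, the gap shows that it exceeds $G-b\geq b$, and
hence that it exceeds $G$. In these coordinates, we therefore have
\begin{equation}\label{chart}
 h_S\in\bigotimes_{l\neq j}F_{(l)},\qquad
 F_{(l)}=F_0\ \text{ for }l\in S,\qquad F_{(l)}=F_+\ \text{ for }l\notin S.
\end{equation}
Let $\square_j\subset\Delta$ be the cube on which $s_l\leq1$ for all $l\neq j$, and set
\[
 \mathcal M=\max_S\max_{j\in S}\|h_S\|_{\square_j}.
\]
We regard \eqref{chart} as a function on $(0,\infty)^k$ and define
$\tilde h_{S,j}=e^{-(a+b)\sum_{l\neq j}s_l}h_S$. All its rates are at least $a$. Using
\eqref{local} in one variable after the other, we obtain
\begin{equation}\label{tilde}
 \|\tilde h_{S,j}\|_{(0,\infty)^k}\leq2^k\mathcal M,\qquad
 h_S=e^{2k(a+b)}e^{-(a+b)s_j}\,\tilde h_{S,j}\quad\text{on }\Delta.
\end{equation}

\emph{Step 3: The pieces do not cancel.} Let $j\in S$. By \eqref{chart}, the functions $h_{S'}$
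with $j\in S'$ lie in different summands of $(F_0\oplus F_+)^{\otimes k}$. Applying the
projections of Step 1 in each variable, we get
\begin{equation}\label{separate}
 \|h_S\|_{\square_j}\leq(3D)^k\Big\|\sum_{S'\ni j}h_{S'}\Big\|_{\square_j}
 \leq(3D)^k\Big(\|h\|_\Delta+\sum_{S'\not\ni j}\|h_{S'}\|_{\square_j}\Big).
\end{equation}
Suppose that $j\notin S'$ and pick $j'\in S'$. In the variable $s_j$, the rates of
$\tilde h_{S',j'}$ exceed $G$, while $s_j\geq k$ on $\square_j$. Hence, \eqref{tilde},
\eqref{tail} and \eqref{choiceG} imply
\[
 \|h_{S'}\|_{\square_j}\leq e^{2k(a+b)}\,3M^2e^{-Gk/(3M)}\,2^k\mathcal M
 \leq D^{2k}(24D^3)^{-k}\mathcal M.
\]
There are fewer than $2^k$ such sets $S'$. Inserting this into \eqref{separate} gives
$\mathcal M\leq(3D)^k\|h\|_\Delta+4^{-k}\mathcal M$, and therefore
$\mathcal M\leq2(3D)^k\|h\|_\Delta$.

\emph{Step 4: The representation.} For each $S$, we pick $j\in S$ and apply Lemma
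\ref{lem_half} to $\tilde h_{S,j}$. By \eqref{tilde}, this represents $h_S$ on $\Delta$ by a
measure $\sigma_S$ on whose support $\lambda_j=a+b$. Since
$w_\lambda(t)\leq\prod_{l\neq j}\nu_l^{-1/2}$, we have
\[
 \int w_\lambda(t)\,d|\sigma_S|\leq e^{2k(a+b)}(3M^2)^k2^k\mathcal M\leq(3M^2D^2)^k\mathcal M.
\]
Summing over the fewer than $2^{k+1}$ sets $S$ proves the lemma with $C_m=72M^2D(b_M)^3$.
\end{proof}

The three lemmas lead to the following counterpart of \eqref{gronwall}.

\begin{theorem}\label{thm_det}
Let $W$ be H\"older continuous on $[0,T]$ of an order above $1/2$. Suppose that
$\kappa=\max\{c_1,\sqrt{c_2}\}$ is finite for some $\beta\in(1/6,1/2]$. This is the case if
$[W]_\alpha<\infty$ for some $\alpha\in(3/4,1]$. Then, every system of degree at most $m$
satisfies
\begin{equation}\label{det_bound}
 x(t)x(t)^\top\leq2\exp\{c\,\kappa^6t^{6\beta}\}\,Z(t),\qquad t\in[0,T],
\end{equation}
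where $c$ only depends on $m$, $d$ and $\beta$. If the system is mean square stable, then also
\begin{equation}\label{det_P}
 x(t)x(t)^\top\leq\frac{18m^4}{t}\exp\{c'm^{12}\kappa^6t^{6\beta}\}\,P,\qquad t\in(0,T],
\end{equation}
where $c'$ only depends on $d$ and $\beta$.
\end{theorem}

\begin{proof}
If $[W]_\alpha<\infty$ with $\alpha>3/4$, we take $\beta=\alpha-1/2>1/4$. Then, $c_1$ is finite
by Lemma \ref{lem_c1}, and $c_2$ is finite by \eqref{recursion}.

We may assume that $g=0$ and $t>0$. Let $\ii$ have length $k\geq1$ and let $\sigma$ represent
$h_\ii$ as in Lemma \ref{lem_simplex}. The corresponding term of the first series in
\eqref{volterra} equals $\int U^{\ii,\lambda}_{0,t}\,d\sigma(\lambda)$. For smooth $W$, this is
Fubini's theorem. The general case follows by approximation, since the Young integrals converge
uniformly on the compact support of $\sigma$. By \eqref{def_ck}, the modulus of the term is at
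most $c_kt^{k\beta}C_m^k\|h_\ii\|_{\Delta_k(t)}$, which is also true for $k=0$. There are $d^k$
words of length $k$. The Cauchy--Schwarz inequality, \eqref{volterra} and Lemma \ref{lem_ext}
now yield
\[
 |z^\top x(t)|^2\leq\sum_{k\geq0}\frac{v^{2k}}{(k!)^{1/3}}\;z^\top Z(t)z,\qquad
 v=\sqrt d\,LC_m\kappa t^\beta.
\]
The $k$th summand equals $2^{-k}((8v^6)^k/k!)^{1/3}$, so that the sum is at most $2e^{3v^6}$.
This proves \eqref{det_bound}.

For a mean square stable system, the rates of $E$ are positive. Integrating \eqref{volterra} in
time gives $z^\top Pz=\sum_k\sum_\ii\|h_\ii\|^2_{(0,\infty)^{k+1}}$. We use Lemma
\ref{lem_half} instead of Lemma \ref{lem_simplex}, together with
$w_\lambda(t)\leq t^{-1/2}\prod_j\nu_j^{-1/2}$. For every $k\geq0$, this bounds the term
belonging to $\ii$ by $c_kt^{k\beta-1/2}(3m^2)^{k+1}\|h_\ii\|_{(0,\infty)^{k+1}}$. The same
summation leads to \eqref{det_P}.
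\end{proof}

\begin{remark}\label{rem_necessary}
The dependence on $m$ cannot be removed. If $\psi$ is a real trigonometric polynomial, then
$\int_0^t\psi\,dW^i$ is a component of the solution of a linear system, and its It\^o counterpart
has second moment $\|\psi\|^2_{(0,t)}$. A constant $\Gamma$ that works for all degrees thus gives
$|\int_0^T\psi\,dW^i|^2\leq\Gamma\|\psi\|^2_{(0,T)}$ for all such $\psi$, which forces
$\dot W\in L^2$. We make no claim that our constants are of the right order in $m$.

For $\psi(t)=\cos(\omega t)$, the system above has dimension three. The path
$W(t)=\sum_{j\geq1}j2^{-j}\sin(2^jt)$ is H\"older continuous of every order below one, but
$\int_0^{2\pi}\cos(2^jt)\,dW(t)=\pi j$. Hence, \eqref{modulated} cannot be replaced by an
ordinary H\"older condition.
\end{remark}

\section{Fractional drivers and the threshold $3/4$}\label{sec_fbm}

Let $W$ now be a fractional Brownian motion. For $H>1/2$, the covariance of $\dot W^i$ is the
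integral operator $\mathcal R$ with kernel $H(2H-1)|u-v|^{2H-2}$, see \cite[Chapter 5]{Nua06}. On
the real line, it is a multiple of the Fourier multiplier $|\xi|^{1-2H}$. On an interval $I$, it
is compact and positive, and the Schur test gives
\begin{equation}\label{schur}
 \|\mathcal R\|_{L^2(I)\to L^2(I)}\leq2H(|I|/2)^{2H-1}.
\end{equation}
At $H=3/4$, the recursion \eqref{recursion} does not control $c_2$. We therefore estimate the
first two levels directly.

\begin{lemma}\label{lem_fbm}
Let $T=1$, $H>1/2$ and $0<\beta<H-1/2$. Then, $c_1$ has finite moments of all orders. If, in
addition, $H\geq3/4$ and $\beta\leq1/4$, the same is true for $c_2$.
\end{lemma}

\begin{proof}
We fix $k\in\{1,2\}$ and a word $\ii$, and we write $U=U^{\ii,\lambda}_{s,t}$ and $\tau=t-s$. Let
$\nu=\min_j\nu_j$, and subtract a component of $\lambda$ with real part $\nu$ from all
components. This multiplies $|U|$ by $e^{\nu\tau}$. It multiplies $w_\lambda(\tau)$ by at most
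$3^{3/2}e^{\nu\tau/2}$, because
\[
 \ell_{\nu_j}(\tau)\geq e^{-\nu\tau/3}\ell_{\nu_j-\nu}(\tau/3)
 \geq\tfrac13e^{-\nu\tau/3}\ell_{\nu_j-\nu}(\tau).
\]
It is thus enough to consider those $\lambda$ that have a vanishing component. Let $\phi$ be the
integrand in \eqref{def_U}, extended by zero to $[0,1]^k$. Using the increments that belong to
the other $k$ components as coordinates, we see that $\|\phi\|_{[0,1]^k}\leq w_\lambda(\tau)$.

We apply Wick's formula to Riemann sums and pass to the limit. This shows that $U-\E U$ lies in
the (complexified) $k$th Wiener chaos and that
\begin{equation}\label{variance}
 \E|U-\E U|^2\leq2\langle\mathcal R^{\otimes k}\phi,\phi\rangle.
\end{equation}
The same bound holds for differences of such integrals. Moreover, $\E U=0$ unless $k=2$ and
$i_1=i_2$, in which case $\E U=H(2H-1)\iint\phi(t_1,t_2)|t_2-t_1|^{2H-2}\,dt_1dt_2$.

\emph{The mean.} Let $k=2$, $H\geq3/4$ and $\beta\leq1/4$. For a fixed middle increment $s_1$,
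the integral of $e^{-\nu_0s_0-\nu_2s_2}$ over the remaining variable is at most
$\min\{\ell_{\nu_0}(\tau),\ell_{\nu_2}(\tau)\}$. Jensen's inequality, used as in Lemma
\ref{lem_c1}, gives $\int_0^\tau e^{-\nu_1s_1}s_1^{-1/2}\,ds_1\leq2\ell_{\nu_1}(\tau)^{1/2}$. As
$s_1^{2H-2}\leq s_1^{-1/2}$, we conclude that
\begin{equation}\label{mean}
 |\E U|\leq2\prod_{j=0}^2\ell_{\nu_j}(\tau)^{1/2}=2\tau^{1/2}w_\lambda(\tau)
 \leq2\tau^{2\beta}w_\lambda(\tau).
\end{equation}

\emph{The variance.} For $a\in\C$, a bounded interval $I$ and $\psi(u)=e^{au}1_I(u)$, we claim
that
\begin{equation}\label{one_dim}
 \langle\mathcal R\psi,\psi\rangle\leq c\min\{|I|,1/|a|\}^{2H-1}\|\psi\|_I^2.
\end{equation}
If $|a||I|\leq1$, this follows from \eqref{schur}. Otherwise, $\sup|\psi|^2\leq c|a|\|\psi\|_I^2$.
We split $\int|\hat\psi(\xi)|^2|\xi|^{1-2H}d\xi$ at $|\xi|=|a|/2$. The outer part is at most
$c|a|^{1-2H}\|\psi\|^2_I$ by Plancherel's theorem. On the inner part, explicit integration gives
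$|\hat\psi(\xi)|\leq4\sup|\psi|/|a|$, which leads to the same bound. This proves
\eqref{one_dim}.

Let $R=\max\{1/\tau,|\lambda_0|,\dots,|\lambda_k|\}$. As a function of $t_j$ alone, $\phi$ is a
multiple of such a $\psi$, with $a=\lambda_j-\lambda_{j-1}$ and $|I|\leq\tau$. Since one
component of $\lambda$ vanishes, there is a $j$ for which $\min\{|I|,1/|a|\}\leq2/R$. We use
\eqref{one_dim} in this variable. If $k=2$, we first bound $\mathcal R$ in the other variable by
its norm on $L^2(s,t)$. With \eqref{schur} and \eqref{variance}, this gives
\[
 \E|U-\E U|^2\leq c\,\tau^{(k-1)(2H-1)}R^{1-2H}w_\lambda(\tau)^2.
\]
Setting $\varepsilon=H-1/2-\beta>0$ and $\pi=(s,t,\lambda)$, we arrive at
\begin{equation}\label{small}
 \|Y(\pi)\|_\Omega\leq cR^{-\varepsilon},\qquad\text{where}\quad
 Y(\pi)=\frac{U-\E U}{\tau^{k\beta}w_\lambda(\tau)}
\end{equation}
and $\Omega$ is the underlying probability space.

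\emph{The supremum.} For $q\geq0$, let $\Pi_q$ be the set of parameters under consideration with
$2^q\leq R\leq2^{q+1}$. For $\pi,\pi'\in\Pi_q$, the two integrands are bounded by one and differ
by at most $c2^q|\pi-\pi'|$ on the intersection of their supports. The supports differ by a set
of measure at most $c|\pi-\pi'|$. Furthermore, the function $\tau^{-k\beta}w_\lambda(\tau)^{-1}$
and its Lipschitz constant are at most $c2^{cq}$ on $\Pi_q$. By \eqref{variance} and
\eqref{schur}, it follows that
\[
 \|Y(\pi)-Y(\pi')\|_\Omega\leq c2^{cq}|\pi-\pi'|^{1/2}.
\]
In the metric on the left, $\Pi_q$ is therefore covered by
$\mathcal N(\eta)\leq c(1+2^q/\eta)^c$ balls of radius $\eta$. Its diameter is at most
$c2^{-\varepsilon q}$ by \eqref{small}. The field $Y$ is continuous. On the first two chaoses,
the Orlicz norm $\|\cdot\|_{\exp}$ associated with $e^{|x|}-1$ is bounded by a multiple of the
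$L^2$-norm \cite[Chapter 6]{Jan97}. The entropy bound \cite[Theorem 2.2.4]{VW96} hence yields
\[
 \Big\|\sup_{\Pi_q}|Y|\Big\|_{\exp}\leq c2^{-\varepsilon q}
 +c\int_0^{c2^{-\varepsilon q}}\log(1+\mathcal N(\eta))\,d\eta\leq c(q+1)2^{-\varepsilon q}.
\]
This is summable in $q$. Together with \eqref{mean}, the claim follows.
\end{proof}

The condition $H\geq3/4$ was only needed for the mean \eqref{mean}. It describes the noise
acting twice in quick succession through a strongly damped state. The next lemma turns this
effect into a counterexample. For $\nu\geq1$, we consider the linear system
\begin{equation}\label{example}
 A=\begin{bmatrix}0&0\\0&-\nu\end{bmatrix},\qquad
 N_1=\nu^{1/4}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad N_2=\dots=N_d=0,\qquad
 x_0=\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem_example}
For the system \eqref{example}, we have $Z_{11}(t)\leq e^{t/2}$, and the eigenvalues of
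$\mathcal L$ have real part at most $1/2$. For every geometric rough driver, there is a
nondecreasing function $I_\nu\geq0$ such that $x_1(t)\geq e^{I_\nu(t)}$ and
\begin{equation}\label{besov}
 \nu^{3/4}\int_0^{\tau-1/\nu}|W^1(t+1/\nu)-W^1(t)|\,dt\leq3\sqrt{\tau I_\nu(\tau)}+I_\nu(\tau),
 \qquad\tau\geq1/\nu.
\end{equation}
\end{lemma}

\begin{proof}
For any initial value, $\dot Z_{11}=\sqrt\nu Z_{22}$ and
$\dot Z_{22}=-2\nu Z_{22}+\sqrt\nu Z_{11}$. Hence, $v=Z_{11}+Z_{22}/(2\sqrt\nu)$ satisfies
$\dot v=Z_{11}/2\leq v/2$. This gives the first two claims.

Let $W$ be smooth. Then, $\frac{d}{dt}(x_1^2-x_2^2)=2\nu x_2^2$, so that $x_1^2-x_2^2\geq1$ and
$x_1\geq1$. We can thus write $x=e^{I_\nu}(\cosh\vartheta,\sinh\vartheta)^\top$, and the equation
becomes
\[
 I_\nu(t)=\nu\int_0^t\sinh^2\vartheta\,du,\qquad
 \nu^{1/4}(W^1(t)-W^1(0))=\vartheta(t)+\nu\int_0^t\sinh\vartheta\cosh\vartheta\,du.
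\]
These relations are preserved under uniform convergence of $W$ and $x$. Therefore, they hold for
all geometric rough drivers. We take increments over $[t,t+1/\nu]$ in the second one and
integrate in $t$. Using $|\vartheta|\leq|\sinh\vartheta|$ and
$\cosh\vartheta\leq1+|\sinh\vartheta|$, we obtain
\begin{align*}
 \nu^{1/4}\int_0^{\tau-1/\nu}|W^1(t+1/\nu)-W^1(t)|\,dt
 &\leq\int_0^\tau\big(3|\sinh\vartheta|+\sinh^2\vartheta\big)\,du\\
 &\leq3\sqrt{\tau I_\nu(\tau)/\nu}+I_\nu(\tau)/\nu.
\end{align*}
Multiplication by $\sqrt\nu$ gives \eqref{besov}.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm_main}
Let $W$ be a $d$-dimensional fractional Brownian motion with Hurst index $H\in(1/4,1)$.
\begin{enumerate}
\item[(a)] Let $H\geq3/4$ and $m\geq1$. There are a number $\mu=\mu(m,d,H)$ and a finite random
variable $\Gamma$, depending only on $m$ and $W$, such that almost surely
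\begin{equation}\label{main}
 x(t)x(t)^\top\leq\Gamma e^{\mu t}Z(t)
\end{equation}
holds simultaneously for all $t\geq0$ and all systems of degree at most $m$.
\item[(b)] Let $H<3/4$ and $T>0$. Almost surely, there is no finite $\Gamma$ such that
\[
 \int_0^Tx(t)x(t)^\top dt\leq\Gamma P
\]
holds for all mean square stable linear systems of dimension two. In particular, no bound of the
form \eqref{main} holds on $[0,T]$ for $m=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We take $\beta=1/5$ and may assume that $g=0$. For $j\geq0$, let $\kappa_j$ be the quantity
$\kappa$ of Theorem \ref{thm_det} for the path $W(j+\cdot)-W(j)$ on $[0,1]$. With $c$ from
\eqref{det_bound}, we set $\Gamma_j=2\exp\{c\kappa_j^6\}$. This sequence is stationary and
ergodic, and $\E\log\Gamma_0<\infty$ by Lemma \ref{lem_fbm}. As \eqref{det_bound} holds for all
initial values at once, we have
\[
 x(j+t)x(j+t)^\top\leq\Gamma_j\,e^{t\mathcal L}\big(x(j)x(j)^\top\big),\qquad t\in[0,1].
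\]
Since $e^{t\mathcal L}$ preserves the order, induction gives
$x(t)x(t)^\top\leq\Gamma_0\cdots\Gamma_{\lfloor t\rfloor}Z(t)$. For $\mu=\E\log\Gamma_0+1$, the
ergodic theorem shows that $\Gamma=\sup_{t\geq0}e^{-\mu t}\Gamma_0\cdots\Gamma_{\lfloor t\rfloor}$
is almost surely finite.

(b) Let $\tau=T/2$. By self-similarity, $\nu^H\int_0^{\tau-1/\nu}|W^1(t+1/\nu)-W^1(t)|\,dt$ has
the law of $\nu^{-1}\int_0^{\nu\tau-1}|W^1(t+1)-W^1(t)|\,dt$. By the ergodic theorem, it
converges to $\tau\sqrt{2/\pi}$ in probability as $\nu\to\infty$, and hence almost surely along a
deterministic sequence. As $H<3/4$, it follows from \eqref{besov} that $I_\nu(\tau)\to\infty$
along this sequence.

We now subtract the identity matrix from $A$ in \eqref{example}, which multiplies $x$ and $x_B$
by $e^{-t}$. By Lemma \ref{lem_example}, the new system is mean square stable and $P_{11}\leq1$.
On the other hand, $\int_0^Tx_1(t)^2dt\geq\tau e^{-2T}e^{2I_\nu(\tau)}$, which is unbounded.
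\end{proof}

The counterexample extends to any dimension $n>2$ by adding decoupled stable states. For
$1/2<\alpha<H<3/4$, Lemmas \ref{lem_c1} and \ref{lem_fbm} show that $[W]_\alpha<\infty$ almost
surely on $[0,1]$. Thus, part (b) also proves that $3/4$ cannot be replaced by a smaller number in
Theorem \ref{thm_det}. The same threshold decides whether a fixed margin of mean square
stability for \eqref{ito} guarantees stability of \eqref{rde}.

\begin{corollary}\label{cor_stab}
Let $H\geq3/4$ and let $\mu$ be as in Theorem \ref{thm_main}. Almost surely, $x(t)\to0$
exponentially fast for every system of degree at most $m$ for which all eigenvalues of
$\mathcal L$ have real part below $-\mu$. If $1/4<H<3/4$, then for every $\mu>0$ there is a
two-dimensional linear system with this spectral property for which $\|x(t)\|_2\to\infty$ almost
surely.
\end{corollary}

\begin{proof}
The first claim follows by taking the trace in \eqref{main}. For the second one, we divide
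\eqref{besov} by $\tau$ and let $\tau\to\infty$. By the ergodic theorem,
$\chi=\liminf_{\tau\to\infty}I_\nu(\tau)/\tau$ almost surely satisfies
$3\sqrt\chi+\chi\geq\sqrt{2/\pi}\,\nu^{3/4-H}$. We choose a deterministic $\nu$ so large that
this forces $\chi>\mu+1$, and we subtract $\mu+1$ times the identity from $A$ in
\eqref{example}. By Lemma \ref{lem_example}, the resulting system has both properties.
\end{proof}

\section{The best mean square constant over all dimensions}\label{sec_ms}

By Remark \ref{rem_necessary}, a pathwise constant has to depend on the degree. We now show that
this dependence can disappear in the mean. For a square integrable functional $F$ of $B$ and
$u\in L^2([0,T];\R^d)$, let
\[
 \mathcal SF(u)=\E\Big[F\exp\Big\{\int_0^Tu^\top dB-\frac12\int_0^T\|u\|_2^2\,dt\Big\}\Big]
\]
be the classical $S$-transform, which is injective, see \cite{Jan97}. By Girsanov's theorem, the
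transform of $F=z^\top x_B(t)$ at $u$ is the value $z^\top x(t)$ for the linear system driven by
$\int_0^\cdot u\,ds$. From this point of view, \eqref{gronwall} is the Cauchy--Schwarz
inequality. We define
\[
 \theta(\rho)=\Big(\frac{2}{1+\sqrt{1-4\rho^2}}\Big)^{1/2}\quad\text{for }0\leq\rho\leq1/2,
 \qquad\theta(\rho)=\infty\quad\text{for }\rho>1/2.
\]
This function is nondecreasing and left-continuous, with $\theta(0)=1$. The next lemma is a
standard type of computation with a Gaussian kernel.

\begin{lemma}\label{lem_gauss}
Let $\psi_1,\dots,\psi_J$ be orthonormal in $L^2([0,T];\R^d)$. Let $u=\sum_j\eta_j\psi_j$, where
the $\eta_j$ are independent centered Gaussian variables with variances $\varrho_j$. Then,
\[
 \sup_{\E F^2=1}\E|\mathcal SF(u)|^2=\prod_{j=1}^J\theta(\varrho_j).
\]
The supremum does not change if $F$ is restricted to polynomials in the variables
$\int_0^T\psi_j^\top dB$.
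\end{lemma}

\begin{proof}
Let $F_{k_1,\dots,k_J}$ be the coefficients of $F$ with respect to the normalized Hermite
polynomials in these variables. Then,
$\mathcal SF(u)=\sum F_{k_1,\dots,k_J}\prod_j\eta_j^{k_j}/\sqrt{k_j!}$. By Fatou's lemma, it is
enough to consider finite sums. The supremum is thus the norm of the Gram matrix of these
monomials. This matrix is a tensor product, so that we may assume $J=1$ and
$\eta_1=\sqrt\varrho\,\xi$ with a standard Gaussian variable $\xi$. By duality, its norm equals
\begin{equation}\label{dual}
 \sup_{\E v(\xi)^2=1}\ \sum_{k\geq0}\frac{\varrho^k}{k!}\big(\E[v(\xi)\xi^k]\big)^2.
\end{equation}
This expression is nondecreasing in $\varrho$. For every $k$, it is at least
$\varrho^k\E[\xi^{2k}]/k!=(\varrho/2)^k\binom{2k}{k}$, and hence it is infinite for
$\varrho>1/2$.

For $\varrho\leq1/2$, the quadratic form in \eqref{dual} has the positive kernel
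$e^{\varrho\xi\xi'}$ with respect to the Gaussian measure. Let
$a=(1-\sqrt{1-4\varrho^2})/2$, so that $a(1-a)=\varrho^2$. Then,
\[
 \E\big[e^{\varrho y\xi}e^{a\xi^2/2}\big]=(1-a)^{-1/2}e^{ay^2/2}=\theta(\varrho)\,e^{ay^2/2},
 \qquad y\in\R.
\]
By the Schur test, \eqref{dual} is at most $\theta(\varrho)$. For $\varrho<1/2$, the
eigenfunction is square integrable and we have equality. The case $\varrho=1/2$ follows by
monotonicity.
\end{proof}

\begin{theorem}\label{thm_ms}
Let $W$ be a $d$-dimensional fractional Brownian motion with $H\in(1/2,1)$, and let
$\rho_1\geq\rho_2\geq\dots$ be the eigenvalues of $\mathcal R$ on $L^2(0,T)$. The smallest
constant $\Theta$ such that
\begin{equation}\label{ms}
 \E[x(t)x(t)^\top]\leq\Theta Z(t),\qquad t\in[0,T],
\end{equation}
holds for all systems of all dimensions is
\[
 \Theta=\prod_{j\geq1}\theta(\rho_j)^d,
\]
where $\Theta=\infty$ means that there is no such constant. The product is finite if and only if
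$H>3/4$ and $\rho_1\leq1/2$.
\end{theorem}

\begin{proof}
Let $\mathcal V$ be a finite-dimensional space of piecewise polynomial functions
$[0,T]\to\R^d$, and let $\mathcal R$ act componentwise. We choose an orthonormal basis $(\psi_j)$
of eigenvectors of the compression of $\mathcal R$ to $\mathcal V$, with eigenvalues
$\varrho_j$. The variables $\eta_j=\int_0^T\psi_j^\top dW$ are then as in Lemma \ref{lem_gauss}.
By the min-max principle, $\prod_j\theta(\varrho_j)\leq\prod_j\theta(\rho_j)^d$.

For the upper bound, we may assume that $g=0$. Let $\mathcal V$ consist of the step functions on
a uniform grid. Then, $u=\sum_j\eta_j\psi_j$ is the derivative of the piecewise linear
interpolation of $W$. Lemma \ref{lem_gauss} with $F=z^\top x_B(t)$ proves \eqref{ms} for this
driver. As the mesh tends to zero, the interpolations converge to $W$ in a H\"older norm of an
order above $1/2$. Hence, the solutions converge, and Fatou's lemma gives \eqref{ms}.

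For the lower bound, let $\mathcal V$ consist of the polynomials of degree at most $q$, and let
$F$ be a polynomial in the variables $\int_0^T\psi_j^\top dB$. There is a polynomial $p$ with
$\mathcal SF(v)=p(\langle\psi_1,v\rangle,\dots,\langle\psi_J,v\rangle)$ for all $v$. By
integration by parts, $p(\int_0^T\psi_1^\top dX,\dots,\int_0^T\psi_J^\top dX)$ is a fixed finite
linear combination of iterated integrals of $(t,X(t))$, for every path $X$ that is absolutely
continuous or H\"older continuous of an order above $1/2$. The iterated integrals up to a given
length solve a linear system. Thus, the expression equals $z^\top x(T)$ for a vector $z$ and a
linear system that do not depend on the driver $X$. The injectivity of $\mathcal S$ gives
$F=z^\top x_B(T)$, whereas $X=W$ gives $z^\top x(T)=\mathcal SF(u)$. By Lemma \ref{lem_gauss},
any constant in \eqref{ms} is at least $\prod_j\theta(\varrho_j)$. As $q\to\infty$, the ordered
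eigenvalues $\varrho_j$ increase to those of $\mathcal R$, each repeated $d$ times. Since
$\theta$ is left-continuous, the formula for $\Theta$ follows.

Finally, $\log\theta(\rho)$ is comparable to $\rho^2$ on $[0,1/2]$, and $\sum_j\rho_j^2$ is a
multiple of $\int_0^T\int_0^T|u-v|^{4H-4}\,du\,dv$. This integral is finite exactly for $H>3/4$.
\end{proof}

\begin{remark}\label{rem_horizon}
The eigenvalue $\rho_1$ is proportional to $T^{2H-1}$ and is at most $2H(T/2)^{2H-1}$. Hence,
$\rho_1\leq1/2$ is a restriction on the horizon. For $H>3/4$ and a longer horizon, choose
$\varsigma>0$ with $\varsigma^2\geq2\rho_1$ and apply the proof to the driver $W/\varsigma$ and
the matrices $\varsigma N_i$. This gives \eqref{ms} with the finite constant
$\prod_j\theta(\rho_j/\varsigma^2)^d$, provided that $Z$ is computed with $\varsigma N_i$ in
place of $N_i$.
\end{remark}

\section{Error bounds for dimension reduction}\label{sec_mor}

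The exact reduction in \cite{RR23} removes the kernel of a Gramian. The inequalities above also
control the removal of directions with small positive eigenvalues. Let $p_1\geq\dots\geq p_n$ be
the eigenvalues of $P_T$, and let the columns of $V\in\R^{n\times r}$ be orthonormal eigenvectors
for the first $r$ of them. We denote by $y=Cx$ a quantity of interest and by $y_r=C_rx_r$ the
output of an arbitrary linear system of dimension $r\leq n$ with the same driver. The outputs of
the two It\^o equations, driven by the same $B$, are $y_B$ and $y_{r,B}$.

\begin{corollary}\label{cor_mor}
Let $W$ be a fractional Brownian motion with $H\geq3/4$. There is a finite random variable
$\Gamma_{n,T}$, depending only on $n$, $T$ and $W$, such that almost surely, for all systems of
dimension $n$ and all $r\leq n$,
\begin{equation}\label{proj}
 \int_0^T\|x(t)-VV^\top x(t)\|_2^2\,dt\leq\Gamma_{n,T}\sum_{j>r}p_j.
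\end{equation}
On the same event, all linear systems of dimension $n$ and all reduced linear systems satisfy
\begin{equation}\label{output}
 \|y(t)-y_r(t)\|_2^2\leq\Gamma_{n,T}\,\E\|y_B(t)-y_{r,B}(t)\|_2^2,\qquad t\in[0,T].
\end{equation}
If $H>3/4$ and $\rho_1\leq1/2$, then for deterministic coefficients the expectations of the
left-hand sides obey the same bounds with the constant $\Theta$ of Theorem \ref{thm_ms}, which
does not depend on $n$.
\end{corollary}

\begin{proof}
We set $\Gamma_{n,T}=\Gamma e^{\mu T}$, using Theorem \ref{thm_main} with $m=2n$. To obtain
\eqref{proj}, we integrate \eqref{main} and take the trace against the orthogonal projection
onto the complement of the image of $V$. For \eqref{output}, we apply \eqref{main} to the block
diagonal system solved by $(x,x_r)$, multiply by $\begin{bmatrix}C&-C_r\end{bmatrix}$ from the
left and by its transpose from the right, and take the trace. The last claim follows in the same
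way from \eqref{ms}.
\end{proof}

For $H\geq3/4$, every mean square error bound for the reduction of \eqref{ito} therefore gives a
pathwise bound for the linear fractional equation. The norms of $A$ and $N_i$ do not enter the
additional factor. For $H>3/4$, Theorem \ref{thm_ms} and Remark \ref{rem_horizon} bound the
fractional Gramian $\int_0^T\E[x(t)x(t)^\top]\,dt$ of \cite{JR23} by a Gramian that comes from a
Lyapunov differential equation. For a discretized partial differential equation, the factor in
this bound is independent of the mesh. The experiments in \cite{RR23} use $H=0.4$. In that range,
Theorem \ref{thm_main}(b) shows that a constant comparing $xx^\top$ with $Z$ or $P$ must use more
information about the system than its dimension.

\appendix
\section{Exponential polynomials on the half-line}\label{appendix}

The following representation is in the spirit of the classical Besov space estimates for
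rational functions of a given degree, see \cite[Chapter 6]{Pel03}. We give a direct proof based
on the Takenaka--Malmquist basis.

\begin{lemma}\label{lem_half}
Let $E_1,\dots,E_k$ be exponential spaces of order at most $m$ whose rates are at least $a>0$,
and let $h\in E_1\otimes\dots\otimes E_k$. Then, there is a complex measure $\sigma$ with compact
support in $\{\lambda\in\C^k:\min_j\nu_j\geq a/(3m)\}$ such that
\[
 h(s)=\int e^{-\sum_j\lambda_js_j}\,d\sigma(\lambda),\qquad
 \int\prod_{j=1}^k\nu_j^{-1/2}\,d|\sigma|(\lambda)\leq(3m^2)^k\|h\|_{(0,\infty)^k}.
\]
In particular, every $u\in E_1$ satisfies
\begin{equation}\label{tail}
 \|u\|_{(r,\infty)}\leq3m^2e^{-ar/(3m)}\|u\|_{(0,\infty)},\qquad r\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Let first $k=1$, and list the exponents of $E_1$ with multiplicity as $\mu_1,\mu_2,\dots$. The
Laplace transform $\hat u$ of $u\in E_1$ is a rational function with poles among the points
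$-\mu_j$. The Takenaka--Malmquist functions
\[
 \hat\varphi_j(z)=\frac{\sqrt{2\re\mu_j}}{z+\mu_j}\prod_{l<j}b_l(z),\qquad
 b_l(z)=\frac{z-\bar\mu_l}{z+\mu_l},
\]
are the Laplace transforms of an orthonormal basis of $E_1\subset L^2(0,\infty)$. We have
$|b_j(z)|^2-1=-4\re z\,\re\mu_j/|z+\mu_j|^2$. For $\re z<0$, the Cauchy--Schwarz inequality and
telescoping therefore give
\begin{equation}\label{christoffel}
 |\hat u(z)|^2\leq\|u\|^2_{(0,\infty)}\sum_j|\hat\varphi_j(z)|^2
 =\|u\|^2_{(0,\infty)}\,\frac{\prod_l|b_l(z)|^2-1}{2|\re z|}.
\end{equation}
The set $O_l=\{|b_l|>1+1/m\}$ is a disc that contains $-\mu_l$. On it, $-\re z$ ranges from
$\re\mu_l/(2m+1)$ to $(2m+1)\re\mu_l$. If $r_l$ denotes its radius, then
\[
 \frac1{2\pi}\int_{\partial O_l}\frac{|dz|}{|\re z|}=\frac{r_l}{\re\mu_l}\leq m+\frac12.
\]
Let $O$ be the union of these discs. By the residue theorem,
\[
 u(s)=\frac1{2\pi\mathrm i}\int_{\partial O}\hat u(z)e^{zs}\,dz.
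\]
On $\partial O$, we have $\prod_l|b_l|^2\leq e^2$. By \eqref{christoffel}, the functional
$u\mapsto\hat u(z)$ then has norm at most $2|\re z|^{-1/2}$. Substituting $\lambda=-z$ proves the
claim for $k=1$, since $2m(m+1/2)\leq3m^2$.

For general $k$, we use this formula in each variable. The norm of a tensor product of
functionals on Hilbert spaces is the product of their norms, which gives the constant
$(3m^2)^k$. Finally, \eqref{tail} follows from Minkowski's inequality, because $e^{-\lambda s}$
has norm $(2\re\lambda)^{-1/2}e^{-r\re\lambda}$ in $L^2(r,\infty)$.
\end{proof}

\end{document}
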